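# QUANTUM QUERY SPEEDUPS FOR GLOBAL OPTIMIZATION OVER FUNCTION BALLS OF TYPE 1 < p < 2 HAVE MAXIMAL EXPONENT 2p/(p−1)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a quantum computer gain in global optimization if the objective is only known to be smooth and to have a good point in a bounded region? We study this question for all smoothness assumptions that take the form of a norm bound, with function and gradient oracles of any finite precision. The answer depends on the Rademacher type $p\in[1,2]$ of the norm. If $p>1$, every $Q$-query quantum algorithm can be replaced by a classical one that makes $Q^{2p/(p-1)+o(1)}$ queries and loses an additive $\alpha$ in accuracy. The omitted factors are polynomial in $1/\alpha$, the type constant, the number of qubits per query, and the number of bits needed to locate a near-minimizer. For every $1<p<2$ we construct balls of smooth functions that attain this exponent. At $p=1$ the same construction gives an exponential speedup. At $p=2$, which covers Hilbert-space balls and classes with bounded derivatives, the speedup is at most quartic; we do not know whether four is the best exponent there. The main tool is a hybrid argument whose loss depends on the number of oracle bits rather than on the inverse precision.

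## 1 INTRODUCTION

Anonymous (2026) gives a quantum annealing algorithm for minimizing a nonconvex function $f:\mathbb R^d\to\mathbb R$ under two assumptions. The gradient is Lipschitz, and a known ball $\Omega$ satisfies the weak localization condition

$$\min_{x\in\Omega}f(x)\le \inf_{x\in\mathbb R^d}f(x)+\varepsilon_{\rm loc}.\tag{1}$$

The algorithm uses finite registers and needs no further structure. Its query bound is exponential in $d$. Behind it lies a question about all quantum algorithms: how large an advantage over classical optimization can smoothness and localization support?

Grover search suggests a quadratic advantage, and for Hölder classes in fixed dimension this is correct (Goćwin, 2006). The usual lower bound hides a compactly supported bump. That method handles one class at a time, typically loses factors exponential in $d$, and is unavailable for analytic functions. Moreover, low-order bits of the oracle are a real quantum resource. With enough of them, a constant number of value queries reveals a whole gradient (Jordan, 2005).

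**Smoothness as a norm.** Most smoothness assumptions say that $f$ lies in the unit ball $\mathcal K$ of a norm, such as a Hölder, Sobolev or reproducing-kernel norm. The *class* $\mathcal K$ is then convex, although its members need not be convex functions. The norm has *type $p$* with constant $T$ if, for independent random signs $\epsilon_j$,

$$\mathbb E\Big\|\sum_j\epsilon_ja_jf_j\Big\|_{\mathcal K}\le T\|a\|_p\qquad\text{for all } f_j\in\mathcal K,\ a_j\in\mathbb R.\tag{2}$$

Every norm has type 1, and Hilbert norms have type 2. Type measures how much random noise the class can absorb. We use that noise to mask the low-order bits of the oracle without leaving the class.

**Contributions.** We prove three results about query complexity.

1. *A general limit on quantum speedups.* On a bounded, localized ball of type $p>1$, any $Q$ quantum queries can be replaced by $Q^{2p/(p-1)+o(1)}$ classical queries, with the additive accuracy loss and polynomial factors stated in Theorem 5. For Hilbert-space balls and classes with bounded derivatives, the power is four (Corollary 6).
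2. *Matching separations.* For each $1<p<2$, some ball of smooth functions has type $p$ with an absolute constant and attains the exponent $2p/(p-1)$. For $p=1$, some ball is minimized with $\mathrm{poly}(d)$ quantum queries of $O(d)$ bits, while classical algorithms need $2^{\Omega(d)}$ exact queries (Theorem 7). These balls are constructed at random for the purpose.
3. *A hybrid bound at arbitrary precision.* If a quantum algorithm detects a shift under Gaussian noise, then a linear combination of $O(Q)$ oracle answers responds to the shift and has controlled noise. The noise may be arbitrarily correlated or degenerate (Lemma 3).

**Roadmap.** Section 3 fixes the model. Section 4 gives the hybrid bound, and Section 5 turns it into a classical algorithm. Section 6 presents the separations. Section 7 combines the two directions. Proofs are in Appendices A–D.

## 2 RELATED WORK

**Quantum continuous optimization.** Novak (2001) and Goćwin (2006) study quantum complexity on Hölder classes in fixed dimension. Olivucci et al. (2026) prove a nearly quadratic separation for Gibbs sampling on Gevrey classes, using hidden bumps. Larger advantages have been studied for specially structured objectives (Leng et al., 2025; Herman et al., 2025). Those families are not norm balls. For convex objectives, quantum lower bounds are due to Garg et al. (2021), Augustino et al. (2026) and Childs (2026). Each of these results concerns particular classes. Krieg (2026) treats optimization on arbitrary symmetric convex classes, as we do, but compares randomized with deterministic algorithms.

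**General limits on speedups.** Quantum and classical query complexities are polynomially related for total functions (Beals et al., 2001) and for symmetric problems (Aaronson and Ambainis, 2014). Amidi (2026) shows that the optimal exponents arising from symmetry are even integers. The closest simulation theorem to ours concerns exact learning of a Boolean class $\mathcal C$, where $O(Q^2\log|\mathcal C|)$ classical queries suffice (Servedio and Gortler, 2004). Arunachalam et al. (2019) sharpen it by an entropy argument. For smoothness classes the analogue of $\log|\mathcal C|$ is typically exponential in $d$. Our bound pays only for the entropy of the minimizer.

**Techniques.** Lemma 3 builds on the hybrid argument of Bennett et al. (1997) and on the Fourier view of a purified random oracle (Zhandry, 2019). We add a nearest-point decoder and a martingale comparison. Conditioning the objective on its minimizer and charging progress to entropy comes from Russo and Van Roy (2016); see also Bubeck et al. (2015). The link between type and stable random variables is classical (Ledoux and Talagrand, 1991, Chapter 9). Our separations combine the problem of Simon (1997) with subsampling at geometric rates, as in streaming algorithms (Indyk and Woodruff, 2005).

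## 3 PROBLEM FORMULATION AND ASSUMPTIONS

Let $\Omega=B(0,R)\subset\mathbb R^d$ and $f^\star=\inf_\Omega f$. An *$\varepsilon$-minimizer* is a point $y\in\Omega$ with $f(y)\le f^\star+\varepsilon$. Under (1), it is within $\varepsilon+\varepsilon_{\rm loc}$ of the global infimum. Fix $\varepsilon,\alpha\in(0,1]$ and put $\kappa=\alpha/10$.

**Assumption 1** (Norm ball). *The class $\mathcal K$ is a convex set of functions $\Omega\to[-1,1]$ with $\mathcal K=-\mathcal K$. Write $\|f\|_{\mathcal K}=\inf\{t>0:f\in t\mathcal K\}$.*

**Assumption 2** (Localization). *A known set of $N$ points contains a $\kappa$-minimizer of every $f\in\mathcal K$.*

If the objectives are $G$-Lipschitz, a net of $\Omega$ gives $\log N\le d\log(1+20RG/\alpha)$.

### 3.1 Oracle model

Let $Z$ be a finite set of query points. Each $z\in Z$ has a linear map $J_z:\operatorname{span}\mathcal K\to\mathbb R^m$ with $\|J_zf\|_\infty\le1$ on $\mathcal K$. The main examples are $J_zf=f(z)$ and $J_zf=(f(z),\nabla f(z)/G)$. A dummy point with $J_z=0$ provides controlled queries. The quantum oracle is

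$$\mathcal O_f|z,u\rangle=|z,\,u\oplus\mathrm{rd}_b(J_zf)\rangle,$$

where $\mathrm{rd}_b$ rounds each coordinate to the nearest multiple of $2^{-b}$. Both $Z$ and $b$ are arbitrary. Let $n$ be an integer with

$$n\ge\log_2|Z|+m(b+2),\qquad n\ge\log_2(1/\alpha).$$

Thus $n$ is essentially the number of qubits in a query. Algorithms have finitely many possible outputs, and query bounds hold on every run. We may assume $1\le Q\le2^n$, since $|Z|$ queries read the entire oracle. A classical query returns $J_zf$, or a value $f(y)$, to a stated precision.

### 3.2 Type of the standard smoothness classes

Supremum norms have no nontrivial type, but they fail to have it only at scales the oracle cannot see. We say that $\mathcal K$ has type $p$ with constant $T\ge1$ *at resolution $\delta$* if there is a map $f\mapsto f'$ from $\mathcal K$ to itself such that

- $\max_z\|J_z(f-f')\|_\infty\le\delta$, and
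- inequality (2) holds with $f_j'$ in place of $f_j$.

Ordinary type implies type at every resolution.

**Proposition 1** (Standard classes).

1. *A ball of a Hilbert space has type 2 with $T=1$.*
2. *A ball of a subspace of $L^s$, $1<s<\infty$, has type $\min\{s,2\}$ with $T=O(\sqrt s)$. This includes Sobolev balls.*
3. *Let $k\ge2$, $L_0=1$ and $L_1,\dots,L_k>0$. Let $\mathcal K$ consist of the $f\in C^{k-1,1}(\Omega)$ with $|\partial_u^jf|\le L_j$ almost everywhere, for all unit vectors $u$ and $0\le j\le k$. Let $J_zf=(f(z),\nabla f(z)/L_1)$. Then $\mathcal K$ has type 2 at resolution $\delta$ with*
$$T^2=O\Big(d\log\big(dk\,[2+R(L_1+L_2/L_1)/\delta]\big)\Big).$$

## 4 A HYBRID BOUND AT ARBITRARY PRECISION

A *phase algorithm* has a finite set $\mathcal W=-\mathcal W$ of linear functionals on $\operatorname{span}\mathcal K$, called frequencies. It alternates fixed unitaries with the query $\sum_{w\in\mathcal W}e^{iw(f)}\Pi_w$, where the $\Pi_w$ are orthogonal projections summing to the identity. Write $\mathsf A(f)$ for the output law of an algorithm $\mathsf A$ on input $f$.

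A small random rescaling of the objective removes the nonlinearity of rounding.

**Lemma 2** (Removing the rounding). *For every $Q$-query algorithm $\mathsf A_0$ using $\mathcal O_f$, there is a $2Q$-query phase algorithm $\mathsf A$ with the following properties. Its frequencies are $f\mapsto\frac\pi2\langle\nu,J_zf\rangle$, with $z\in Z$, $\nu\in\mathbb Z^m$ and $\|\nu\|_\infty\le2^{O(n)}$. For $s$ uniform on $[1-\kappa,1]$ and every $f\in\mathcal K$,*
$$\mathbb E_s\|\mathsf A(sf)-\mathsf A_0(sf)\|_{\rm TV}\le1/20.$$

The usual hybrid argument charges a perturbation $g$ through the quantities $|w(g)|$. These can be exponentially large. The next lemma charges only combinations of frequencies in which the noise nearly cancels.

**Lemma 3** (Hybrid bound under Gaussian noise). *Let $\mathsf A$ be a phase algorithm with $Q'$ queries, and let $\mathcal V$ be the set of sums of $2Q'$ of its frequencies. Fix $f_0,h_1,\dots,h_k\in\operatorname{span}\mathcal K$, and let $\zeta=\sum_j\xi_jh_j$ with independent standard Gaussians $\xi_j$. There is a random functional $V\in\mathcal V$ such that*

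$$\Pr[V=v]\le\exp\big(-\tfrac12\operatorname{Var}v(\zeta)\big)\qquad\text{for all }v\in\mathcal V,\tag{3}$$

*and, simultaneously for all $g\in\operatorname{span}\mathcal K$,*

$$\big\|\mathbb E_\zeta\mathsf A(f_0+g+\zeta)-\mathbb E_\zeta\mathsf A(f_0+\zeta)\big\|_{\rm TV}^2\le(Q'+1)\,\mathbb E\min\{4,V(g)^2\}.\tag{4}$$

By (3) and a union bound, the noise variance along $V$ is typically $O(\log|\mathcal V|)=O(Qmn)$. This is why only the number of oracle bits matters.

## 5 FROM QUANTUM TO CLASSICAL OPTIMIZATION

**Setup.** Let Assumptions 1 and 2 hold. Let $\mathcal K$ have type $p\in(1,2]$ with constant $T$ at resolution $2^{-C_0n}$, where $C_0$ is an absolute constant fixed in Appendix C. Fix $q>p/(p-1)$; when $p=2$ we also allow $q=2$. Suppose a $Q$-query quantum algorithm returns an $\varepsilon$-minimizer of every $f\in\mathcal K$ with probability at least $2/3$. For each $f$, fix a $\kappa$-minimizer $x(f)$ among the $N$ points of Assumption 2.

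**Lemma 4** (Guess or learn). *Let $F$ be a finitely supported random element of $\mathcal K$, and let $X=x(F)$. At least one of the following holds.*

1. *Some fixed output $y$ is an $(\varepsilon+8\kappa)$-minimizer of $F$ with probability at least $\kappa/12$.*
2. *Some fixed $4Q$ queries, answered to $O(n)$ bits, have mutual information with $X$ at least*
$$\iota=c_{p,q}\,(\alpha/T)^q\,Q^{-q}\,(Qmn)^{1-q}.$$

The entropy of $X$ is at most $\log N$, so the second alternative cannot persist for long.

**Theorem 5** (Classical simulation). *In this setup, a randomized classical algorithm returns an $(\varepsilon+\alpha)$-minimizer of every $f\in\mathcal K$ with probability at least $2/3$. It uses*

$$O_{p,q}\Big(Q^{2q}\,(mn)^{q-1}\,T^q\,\alpha^{-q-1}\log(2N)\Big)\tag{5}$$

*queries, each answered to $O(n)$ bits per coordinate.*

**Corollary 6** (At most quartic on the standard classes). *Let $\mathcal K$ be a class of $G$-Lipschitz functions satisfying Assumption 1. Suppose it is a Hilbert-space ball, a Sobolev ball with $2\le s<\infty$, or a class with bounded derivatives as in Proposition 1. Then Theorem 5 holds with query bound*
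$$O\big(Q^4\,mn\,T^2\,\alpha^{-3}\,d\log(2+RG/\alpha)\big),$$
*where $T$ is given by Proposition 1 with $\delta=2^{-C_0n}$.*

This is the case $q=2$ of (5). Applying it requires no knowledge of the classical complexity of the class.

**Additional promises.** Suppose $\mathcal F\subseteq\mathcal K$ is a union of $N'$ convex sets, and the quantum algorithm is only required to succeed on $\mathcal K\cap(\mathcal F+\alpha\mathcal K)$. Then Theorem 5 holds for objectives in $\mathcal F$, with $NN'$ in place of $N$; see Appendix C.

## 6 MATCHING SEPARATIONS

It is easy to hide the address of a minimizer as the period in Simon's problem. The difficulty is that a norm ball contains all averages of its members, and averaging destroys the tables that encode the period.

We store the tables in two kinds of sparsely occupied slots. *Private* slots isolate an individual term whenever its coefficient is not too small. *Shared* slots are almost always empty for a single term, but fill up when many small terms with the same minimizer are averaged. Every function in the ball with a deep minimum displays the address in slots of one kind or the other. A classical algorithm facing a single term can use neither.

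**Theorem 7** (Separations). *Fix $p\in[1,2)$. For all sufficiently large $\ell$ there are a dimension $d=\Theta_p(\ell)$ and a symmetric convex class $\mathcal K$ of $C^\infty$ functions $\mathbb R^d\to[-1,1]$ with the following properties.*

1. *Every $f\in\mathcal K$ is supported inside $\Omega=B(0,1)$, so (1) holds with $\varepsilon_{\rm loc}=0$. Its directional derivatives of order $j$ are bounded by a constant depending only on $j$.*
2. *The class has type $p$ with $T=11$.*
3. *A quantum algorithm finds a $(2/\ell)$-minimizer with probability at least $2/3$, using at most $\ell^7\,2^{(p-1)\ell/2}$ value queries on $O_p(\ell)$ qubits each.*
4. *Every classical algorithm that finds a $\frac12$-minimizer with probability at least $2/3$ needs more than $2^{p\ell}$ queries. This holds even if a query returns the exact value and all derivatives at any point of $\mathbb R^d$.*

## 7 THE LARGEST SPEEDUP EXPONENT

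Let $\mathsf e(p)$ be the infimum of the exponents $e$ with the following property. On every class of type $p$ satisfying Assumptions 1 and 2, any $Q$ quantum queries at accuracy $\varepsilon$ can be replaced by $Q^e\,\mathrm{poly}(n,T,1/\alpha,\log 2N)$ classical queries at accuracy $\varepsilon+\alpha$.

**Theorem 8** (Speedup exponent).
$$\mathsf e(1)=\infty,\qquad \mathsf e(p)=\frac{2p}{p-1}\quad(1<p<2),\qquad 2\le\mathsf e(2)\le4.$$

*Proof.* Theorem 5 gives the upper bounds. In Theorem 7 take $\alpha=1/4$. Then $n$, $T$ and $\log N$ are $O_p(\ell)$, so an admissible exponent must satisfy $2^{p\ell}\le2^{e(p-1)\ell/2}\mathrm{poly}(\ell)$. This forces $e(p-1)\ge2p$.

For $p=2$, take $D$ disjoint bumps whose coefficient vector lies in the Euclidean unit ball. Quantum minimum finding uses $O(\sqrt D)$ queries (Dürr and Høyer, 1996). Classically, locating a single bump takes $\Omega(D)$ queries. ∎

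**Limitations.** The value of $\mathsf e(2)$ remains open. The exponent $\mathsf e(p)$ is a worst case over classes, and we do not claim that a familiar smoothness class attains it. The simulation bounds queries and need not be computationally efficient.

## A TYPE OF THE STANDARD CLASSES

Symbols introduced within an appendix are local to it.

*Proof of Proposition 1.* Part 1 follows from the parallelogram law. Part 2 is the standard consequence of Khintchine's inequality (Ledoux and Talagrand, 1991, Chapter 9).

For part 3, let $U$ be uniform on $\Omega$ and put
$$\eta=\min\Big\{\frac12,\ \frac{\delta}{2R(L_1+L_2/L_1)}\Big\},\qquad f'(x)=\mathbb Ef\big((1-\eta)x+\eta U\big).$$
Then $\partial_u^jf'(x)=(1-\eta)^j\,\mathbb E\,\partial_u^jf((1-\eta)x+\eta U)$, so $f'\in\mathcal K$.

The argument of $f$ moves by at most $2\eta R$, and the factor $1-\eta$ changes the normalized gradient by at most $\eta$. Hence $\|J_z(f-f')\|_\infty\le2\eta R(L_1+L_2/L_1)+\eta\le\delta+\eta$. If $R(L_1+L_2/L_1)\ge1/4$, then $\eta\le2\delta$, and replacing $\eta$ by $\eta/3$ gives resolution $\delta$. The remaining case is treated at the end.

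Two uniform laws on balls of radius $\eta R$, with centers at distance $t$, are within total variation $dt/(2\eta R)$. Therefore $\partial_u^jf'(x)/L_j$ is $d/(\eta R)$-Lipschitz in $x$. It is also $k$-Lipschitz in $u$, because a symmetric multilinear form on Euclidean space attains its norm on the diagonal.

For $\|a\|_2=1$, the norm of $\sum_i\epsilon_ia_if_i'$ is the supremum over $(j,x,u)$ of
$$\Big|\sum_i\epsilon_ia_i\,\partial_u^jf_i'(x)/L_j\Big|.$$
This is a subgaussian process with variances at most one. Its covering numbers at scale $t\le1$ are at most $(k+1)(Cdk/(\eta t))^{2d}$. Dudley's entropy bound gives expected supremum $O(\sqrt{d\log(dk/\eta)})$, as required.

Finally, suppose $R(L_1+L_2/L_1)<1/4$. Now use $\eta/3$ in place of $\eta$, and the proxy
$$f''=\frac{f'}{1-\eta}-\frac{\eta}{1-\eta}\cdot\frac{\max f+\min f}{2}.$$
Its derivatives of order $j\ge1$ are bounded by $L_j$, and its gradient is an exact average of gradients of $f$. Its oscillation is at most $2RL_1<1$, and $|f''-f|\le4\eta RL_1$. Adding a constant of size at most $4\eta RL_1$ therefore puts it in $\mathcal K$. The resulting error in $J_z$ is at most $8\eta R(L_1+L_2/L_1)$, which is at most $\delta$ after halving $\eta$ once more. The Lipschitz bounds change by a constant factor, so the same entropy estimate applies. ∎

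## B PROOFS FOR THE HYBRID BOUND

### B.1 Removing the rounding

*Proof of Lemma 2.* Prepare the uniform superposition over $\nu\in\{0,\dots,2^c-1\}^m$. Apply the phase $e^{2\pi i\langle\nu,J_zf\rangle/4}$ and invert the Fourier transform in each coordinate. This performs phase estimation of all coordinates of $J_zf/4\in[-\frac14,\frac14]^m$ with one query. In each coordinate, an error larger than $D2^{-c}$ has probability $O(1/D)$ (Brassard et al., 2002).

Call $f$ *safe* if every coordinate of every $J_zf$ is farther than $\Delta2^{-b}$ from the rounding thresholds $2^{-b}(\mathbb Z+\frac12)$, where $\Delta=\kappa/(400m|Z|)$. For safe $f$, estimate, XOR the rounded estimate into the answer register, and undo the estimation. This implements $\mathcal O_f$ on clean ancillas with error $O(\sqrt{m2^{b-c}/\Delta})$. Some $c=O(n)$ makes the total error over $Q$ queries at most $1/40$.

It remains to show that $sf$ is usually safe. Fix a coordinate $t$ of some $J_zf$. If $|t|<2^{-b}/4$, then $st$ is never near a threshold. Otherwise $2^bst$ is uniform on an interval of length at least $\kappa/4$. It lies within $\Delta$ of $\mathbb Z+\frac12$ with probability at most $2\Delta(1+4/\kappa)\le10\Delta/\kappa$. A union bound over the $m|Z|$ coordinates shows that $sf$ is unsafe with probability at most $1/40$. ∎

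### B.2 The martingale comparison

*Proof of Lemma 3.* *Step 1: purify the noise.* Hold $\xi\in\mathbb R^k$ in an auxiliary register with amplitude proportional to $e^{-|\xi|^2/4}$. Take the unitary Fourier transform of this register and call the new variable $P$. Its initial law is $\mathcal N(0,I/4)$.

Put $\tau v=(v(h_1),\dots,v(h_k))$, so that $|\tau v|^2=\operatorname{Var}v(\zeta)$. A query to $f_0+g+\zeta$ acts on vector-valued functions of $P$ by
$$(O_g\Psi)(P)=\sum_we^{iw(f_0+g)}\,\Pi_w\Psi(P-\tau w).$$
The successive states are $\Psi_t^g=U_tO_g\Psi_{t-1}^g$, where $U_t$ does not act on $P$ and $\Psi_0^g$ does not depend on $g$. Write $\Psi_t=\Psi_t^0$.

*Step 2: a Markov chain with the same marginals.* Draw $P_0\sim\mathcal N(0,I/4)$. Given $P_{t-1}=P$, choose $w_t=w$ with probability $\|\Pi_w\Psi_{t-1}(P)\|^2/\|\Psi_{t-1}(P)\|^2$, and set $P_t=P+\tau w_t$. By induction, $P_t$ has density
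$$\sum_w\|\Pi_w\Psi_{t-1}(P-\tau w)\|^2=\|\Psi_t(P)\|^2.$$

*Step 3: decode the total frequency.* Let $\widehat w(P)$ minimize $|P-\tau w|$ over all sums $w$ of $Q'$ frequencies, with ties broken in a fixed order. Define
$$V=w_1+\dots+w_{Q'}-\widehat w(P_{Q'}).$$
This does not depend on $g$. The true sum is a candidate in the minimization, so $|P_0+\tau V|\le|P_0|$. Hence $V=v$ implies $\langle P_0,\tau v\rangle\le-|\tau v|^2/2$. The left side is a centered Gaussian of variance $|\tau v|^2/4$, which gives (3).

*Step 4: compare the two runs.* Fix $g$ and define
$$u_t(P)=\mathbb E\Big[\exp\Big(i\,\widehat w(P_{Q'})(g)-i\sum_{j>t}w_j(g)\Big)\ \Big|\ P_t=P\Big].$$
By the Markov property,
$$M_t:=e^{-i\sum_{j\le t}w_j(g)}u_t(P_t)=\mathbb E\big[e^{-iV(g)}\mid P_0,w_1,\dots,w_t\big],$$
so $M_t$ is a martingale. Step 2 gives $\|\Psi_0-u_0\Psi_0\|^2=\mathbb E|M_0-1|^2$. It also gives
$$\begin{aligned}\|O_g(u_{t-1}\Psi_{t-1})-u_tO_0\Psi_{t-1}\|^2&=\sum_w\int\big|e^{iw(g)}u_{t-1}(P)-u_t(P+\tau w)\big|^2\,\|\Pi_w\Psi_{t-1}(P)\|^2\,dP\\&=\mathbb E|M_t-M_{t-1}|^2.\end{aligned}$$

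Multiplication by $u_t$ commutes with $U_t$. Telescoping, Cauchy–Schwarz and orthogonality of martingale increments now yield
$$\|\Psi_{Q'}^g-u_{Q'}\Psi_{Q'}\|^2\le(Q'+1)\Big(\mathbb E|M_0-1|^2+\sum_{t=1}^{Q'}\mathbb E|M_t-M_{t-1}|^2\Big)=(Q'+1)\,\mathbb E|e^{-iV(g)}-1|^2.$$

Finally, $u_{Q'}(P)=e^{i\widehat w(P)(g)}$ is a phase on the auxiliary register, so it does not change the output law. The total variation between output laws is at most the distance between the states. This proves (4). ∎

## C PROOFS FOR THE CLASSICAL SIMULATION

Put $r=q/(q-1)$. Then either $1<r<p$ or $r=p=2$. Logarithms are natural.

Let $\mathsf A$ be the phase algorithm of Lemma 2, and let $\mathcal V$ be the set of sums of $4Q$ of its frequencies. Then $\log|\mathcal V|=O(Qmn)$. Each $v\in\mathcal V$ is a linear combination of the answers at $4Q$ points. Fix the absolute constant $C_0$ so that the absolute values of its coefficients always sum to at most $2^{C_0n}$.

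### C.1 An information inequality

For finitely supported $X$ and real $Y$, we claim that

$$\mathbb E\big|\mathbb E[Y\mid X]-\mathbb EY\big|\le2\|Y\|_r\,I(X;Y)^{1/q}.\tag{6}$$

Let $P$ be the joint law and $P'$ the product of the marginals. Put $M=(P+P')/2$ and $\Delta=(P-P')/(P+P')\in[-1,1]$. The left side of (6) is at most $2\mathbb E_M|Y\Delta|$. The variable $Y$ has its original law under $M$, and $q\ge2$. Hölder's inequality therefore bounds this by $2\|Y\|_r(\mathbb E_M\Delta^2)^{1/q}$. To finish, observe that
$$\mathbb E_M\Delta^2=\frac12\sum\frac{(P-P')^2}{P+P'}\le\sum\big(\sqrt P-\sqrt{P'}\big)^2\le\mathrm{KL}(P\|P').$$

### C.2 Guess or learn

*Proof of Lemma 4.* Let $F$ take the value $F_j$ with probability $\rho_j$, and let $F_j'$ be the proxy of $F_j$. Put
$$\bar f=\mathbb EF,\qquad f_x=\mathbb E[F\mid X=x],\qquad g_x=f_x-\bar f.$$
By convexity, $f_x\in\mathcal K$.

*Step 1: noise inside the class.* Let $\vartheta_j$ be independent symmetric stable variables with $\mathbb Ee^{iu\vartheta_j}=e^{-|u|^r}$. We use two standard facts about them: they are scale mixtures of centered Gaussians, and $\Pr[|\vartheta_j|>u]\le C_ru^{-r}$.

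Put $a_j=\rho_j^{1/r}|\vartheta_j|$. Then $\sum_j\Pr[a_j>u]\le C_ru^{-r}$. For $1<r<p$, integrating this bound shows that
$$\mathbb E\sum_ja_j\mathbf 1_{a_j>1}\qquad\text{and}\qquad\mathbb E\sum_ja_j^p\mathbf 1_{a_j\le1}$$
are bounded in terms of $p$ and $q$. Thus $\mathbb E\|a\|_p\le C_1$ for some $C_1=C_1(p,q)\ge1$. For $r=p=2$, the same conclusion follows from second moments.

Define
$$\zeta=t\sum_j\rho_j^{1/r}\vartheta_jF_j',\qquad t=\frac{\kappa}{100\,C_1T}.$$
Condition on the $|\vartheta_j|$ and apply the type inequality. This gives $\mathbb E\|\zeta\|_{\mathcal K}\le\kappa/100$, so $\|\zeta\|_{\mathcal K}<\kappa$ with probability at least $0.99$.

*Step 2: run the algorithm on conditional means.* Take an independent $s$ uniform on $[1-\kappa,1]$. Let $\mu_x$ be the output law of $\mathsf A$ on $s((1-\kappa)f_x+\zeta)$, averaged over $s$ and $\zeta$. Define $\mu$ in the same way from $\bar f$.

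When $\|\zeta\|_{\mathcal K}<\kappa$, we have $(1-\kappa)f_x+\zeta\in\mathcal K$, and the input is uniformly within $3\kappa$ of $f_x$. Since $0.99(\frac23-\frac1{20})>\frac12$, Lemma 2 gives

$$\mu_x(G_x)\ge\tfrac12,\qquad G_x=\{y:f_x(y)\le f_x(x)+\varepsilon+6\kappa\}.\tag{7}$$

Condition on $s$ and on the Gaussian scales of the $\vartheta_j$. Apply Lemma 3 with base point $s(1-\kappa)\bar f$, noise $s\zeta$ and shifts $s(1-\kappa)g_x$, and then average. We obtain one random $V\in\mathcal V$ such that, for all $x$,

$$\|\mu_x-\mu\|_{\rm TV}^2\le3Q\,\mathbb E\min\{4,V(g_x)^2\}.\tag{8}$$

Since $s\ge\frac12$, averaging (3) also gives
$$\Pr[V=v]\le\mathbb Ee^{iv(\zeta)/2}=\exp\big(-(t/2)^r\,\mathbb E|v(F')|^r\big).$$

Let $B=\log(400Q|\mathcal V|)=O(Qmn)$. Call $v$ *quiet* if $(t/2)^r\,\mathbb E|v(F')|^r\le B$. Then $V$ is quiet except with probability $1/(400Q)$. The choice of resolution gives $|v(F)-v(F')|\le1$. Every quiet $v$ therefore satisfies

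$$\|v(F)\|_r\le2B^{1/r}/t+1.\tag{9}$$

*Step 3: the output laws are close.* Suppose $\mathbb E\|\mu_X-\mu\|_{\rm TV}\le\frac14$. By (7), $\mathbb E\mu(G_X)\ge\frac14$, so some output $y$ has $\Pr[y\in G_X]\ge\frac14$.

If $y\in G_x$, the nonnegative variable $F(y)-F^\star$ has mean at most $\varepsilon+7\kappa$ given $X=x$. By Markov's inequality, it is at most $\varepsilon+8\kappa$ with conditional probability at least $\kappa/(\varepsilon+8\kappa)\ge\kappa/3$. This is the first alternative.

*Step 4: the output laws are far apart.* Otherwise, (8) gives $\mathbb E\min\{4,V(g_X)^2\}>1/(48Q)$, with $V$ independent of $X$. Functionals that are not quiet contribute at most $1/(100Q)$. Since $\min\{4,u^2\}\le2|u|$, some quiet $v$ has
$$\mathbb E|v(g_X)|\ge\frac1{200Q}.$$

Query the points on which $v$ depends. Answers with $O(n)$ bits determine a number $Y$ with $|Y-v(F)|\le1/(800Q)$. Consequently $\mathbb E|\mathbb E[Y\mid X]-\mathbb EY|\ge1/(400Q)$. By (6) and (9),
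$$I(X;Y)\ge\big(800Q\,(2B^{1/r}/t+2)\big)^{-q}.$$
As $q/r=q-1$, this is the second alternative. ∎

### C.3 The worst-case algorithm

*Proof of Theorem 5.* First fix a finitely supported prior on $\mathcal K$. At each round, apply Lemma 4 to the current posterior. In the first alternative, output $y$ and stop. In the second, make the $4Q$ queries and update the posterior. Give up after $\lceil2\log(2N)/\iota\rceil$ querying rounds.

By the chain rule, the transcript carries information about $X$ at least $\iota$ times the expected number of querying rounds. This information is at most $\log N$. The strategy therefore gives up with probability at most $\frac12$. It returns an $(\varepsilon+8\kappa)$-minimizer with probability at least $\kappa/24$.

There are finitely many deterministic strategies of this depth, because the query points, rounded answers and outputs range over finite sets. Identify objectives on which the same strategies succeed. We then have a finite zero-sum game. By the minimax theorem, some mixture of strategies succeeds with probability at least $\kappa/24$ on *every* $f\in\mathcal K$.

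Run this mixture $\lceil48/\kappa\rceil$ times. Evaluate each output to within $\kappa$ and keep the best. With probability at least $1-e^{-2}$, the result is an $(\varepsilon+10\kappa)$-minimizer. The number of queries is $O(Q\log(2N)/(\kappa\iota))$, which is (5). ∎

For the extension to $\mathcal F$, let $X$ also record a convex piece containing $F$. Its entropy is at most $\log(NN')$, and each conditional mean $f_x$ lies in $\mathcal F$. Correctness of the quantum algorithm was used only in (7), on inputs in $\mathcal K\cap(f_x+3\kappa\mathcal K)$. The rest of the proof is unchanged.

## D PROOF OF THE SEPARATION THEOREM

Fix $p\in[1,2)$ and let $\ell\to\infty$. Implicit constants may depend on $p$. For random signs we repeatedly use

$$\mathbb E\Big|\sum_j\epsilon_jc_j\Big|^p\le\Big(\sum_jc_j^2\Big)^{p/2}\le\sum_j|c_j|^p.\tag{10}$$

### D.1 Construction

Set
$$k=5\ell,\qquad\theta=2^{-\ell},\qquad\phi=\theta^{p-1}\ell^{-7},\qquad\gamma=\ell^{-2},\qquad\omega=2^{-10\ell},\qquad q_0=\lceil2^{p\ell}\rceil.$$
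Define $\tau$ by $\tau^{1-p/2}=\omega$. Then $2^{-O(\ell)}\le\tau\le\omega^2$.

The set of labels is $\mathcal X=\mathbb F_2^k\setminus\{0\}$. The set of generators is $I=\mathcal X\times[4^{q_0}]$, and $x(i)$ denotes the label of $i\in I$.

**Tables.** An *$x$-table* is a function $H:\mathbb F_2^k\to\{\pm1\}$ with $H(a+x)=H(a)$. It is *regular* if $\operatorname{avg}_aH(a)H(a+z)\le\frac12$ for all $z\notin\{0,x\}$. By Hoeffding's inequality, a uniformly random $x$-table is regular except with probability $2^k\exp(-2^k/32)$.

**Slots.** A slot assigns real tables $M_x$ and $U_i$ on $\mathbb F_2^k$ to all labels $x$ and generators $i$. To draw a slot, choose a level $j$ uniformly from $\{0,\dots,3\ell\}$. All random choices below are independent.

- *Private slot, $j\ge1$.* Put $M_x=0$ and $U_i=\beta_iH_i$. Here $\beta_i\sim\mathrm{Bernoulli}(2^{-j})$ and $H_i$ is a random $x(i)$-table.
- *Shared slot, $j=0$.* Put $M_x=\theta\sigma_xH_x$ and $U_i=(\beta_i-\theta)\sigma_{x(i)}H_{x(i)}$. Here $\sigma_x\sim\mathrm{Bernoulli}(\phi)$, $\beta_i\sim\mathrm{Bernoulli}(\theta)$, and $H_x$ is a random $x$-table.

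Draw $S=2^{C\ell}$ independent slots, where $C=C(p)$ is a sufficiently large integer. Concatenation turns $M_x$ and $U_i$ into vectors in $[-1,1]^D$, with $D=S2^k$. Equip $\mathbb R^D$ with the averaged inner product and its norm $\|\cdot\|$. Write $M\Lambda=\sum_x\Lambda_xM_x$ and $U\lambda=\sum_i\lambda_iU_i$.

For $i\ne i'$, the inner product $\langle U_i,U_{i'}\rangle$ is an average of $S$ independent centered variables in $[-1,1]$. Since $\log|I|=O(4^\ell)$, Hoeffding's inequality shows that, with probability $1-o(1)$, all these inner products have absolute value at most $\tau^6$. On this event,

$$\|U\lambda\|\le\|\lambda\|_2+\tau^3\|\lambda\|_1\qquad\text{for all }\lambda.\tag{11}$$

Define the symmetric convex body
$$\mathcal U=\{U\lambda+h:\ \|\lambda\|_p\le1,\ \|\lambda\|_1\le\tau^{1-p},\ \|h\|\le\omega\}.$$

**Objectives.** Take $d=\Theta(\ell)$ with $3^d\ge D+2^k$. By a volume comparison, $B(0,\frac34)$ contains $3^d$ points at mutual distance at least $\frac14$. Choose distinct such points $c_x$ for $x\in\mathcal X$ and $c_e$ for $e\in[D]$.

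Let $\varphi(z)=\psi(64|z|^2)$, where $\psi$ is a fixed smooth function with $0\le\psi\le1$, $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Put $\eta=\theta/(2^k+\tau^{-1}+\sqrt D)$. The class $\mathcal K$ consists of the functions

$$f=-\sum_x\Lambda_x\,\varphi(\cdot-c_x)+\eta\sum_eA_e\,\varphi(\cdot-c_e),\qquad\|\Lambda\|_p\le1,\quad A\in M\Lambda+\mathcal U.\tag{12}$$

The bumps have disjoint interiors, $|\Lambda_x|\le1$, and $\eta|A_e|\le\theta$. Directional derivatives of $\varphi$ have bounds independent of $d$. This proves part 1 of Theorem 7.

### D.2 The type constant

If $\|a\|_p\le1$, its entries of size at least $\tau$ have $\ell_1$ norm at most $\tau^{1-p}$. Its remaining entries have $\ell_2$ norm at most $\omega$. Call these the *head* and the *tail* of $a$. Note also that $\|y\|_{\mathcal U}\le\|y\|/\omega$.

Let $\|a\|_p=1$ and $y_j=U\lambda_j+h_j\in\mathcal U$. By (11), $\|y_j\|\le3$. Split $\sum_j\epsilon_ja_jy_j$ into three parts.

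1. The sum over the tail of $a$ has expected norm $\|\cdot\|$ at most $3\omega$.
2. The sum of $\epsilon_ja_jh_j$ over the head has expected norm $\|\cdot\|$ at most $\omega$.
3. What remains is $U\lambda$, with $\lambda=\sum_{\rm head}\epsilon_ja_j\lambda_j$. Here $\|\lambda\|_1\le\tau^{-2}$, and $\mathbb E\|\lambda\|_p\le1$ by (10).

For the third part, let $t=\max\{1,\|\lambda\|_p\}$. The head of $\lambda/t$ is mapped by $U$ into $\mathcal U$. By (11), the image of its tail has norm at most $\omega+\tau\le2\omega$. Hence $\|U\lambda\|_{\mathcal U}\le3t$, and $\mathbb Et\le2$.

So $\mathcal U$ has type $p$ with constant $3+1+6=10$. The class $\mathcal K$ is a linear image of the product of $\mathcal U$ with an $\ell_p$ ball. By (10), it has type $p$ with constant $11$. This proves part 2.

### D.3 Every deep minimum is displayed

A real table $A$ *displays $x$* with margin $\mu$ and error $\gamma$ if some regular $x$-table $H$ satisfies $A(a)H(a)\ge\mu$ for all but a fraction $\gamma$ of the arguments $a$. Put $P_0=\theta^{p-1}\ell^{-9}$ and $\varepsilon_0=1/(2\ell)$.

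**Lemma 9** (One random slot). *Fix $\Lambda,\lambda$ with $\|\Lambda\|_p,\|\lambda\|_p\le1$, and fix $x$ with $\Lambda_x\ge\varepsilon_0$. In a random slot, $A=M\Lambda+U\lambda$ displays $x$ with margin $2\theta^2$ and error $\gamma$ with probability at least $P_0$.*

*Proof.* Call $i$ *heavy* if $x(i)=x$ and $|\lambda_i|\ge\varepsilon_0\theta$.

*Case 1: $\sum_{\rm heavy}|\lambda_i|\ge\varepsilon_0/800$.* For each heavy $i$, choose $j(i)$ with
$$\tfrac12(\gamma|\lambda_i|/8)^p<2^{-j(i)}\le(\gamma|\lambda_i|/8)^p.$$
For large $\ell$ we have $1\le j(i)\le3\ell$. At this level write $A=\lambda_i\beta_iH_i+A'$. By (10), $\mathbb E|A'(a)|^p\le2^{-j(i)}$, so $\mathbb E|A'(a)|\le\gamma|\lambda_i|/8$.

Let $E_i$ be the event that all of the following hold:

- the level is $j(i)$, $\beta_i=1$, and $H_i$ is regular;
- $\operatorname{avg}_a|A'(a)|\le\gamma|\lambda_i|/4$;
- $\beta_{i'}=0$ for every other heavy $i'$ with $j(i')=j(i)$.

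Given the level, the last two conditions are independent of $(\beta_i,H_i)$. They fail with probabilities at most $\frac12$ and $\sum_{i'}(\gamma|\lambda_{i'}|/8)^p\le\gamma$, respectively. Thus $\Pr E_i\ge2^{-j(i)}/(3(3\ell+1))$.

On $E_i$, Markov's inequality shows that $A$ displays $x$ with margin $|\lambda_i|/2\ge2\theta^2$ and error $\gamma$. The events $E_i$ are disjoint, and
$$\sum_{\rm heavy}|\lambda_i|^p\ge(\varepsilon_0\theta)^{p-1}\varepsilon_0/800.$$
Their total probability is therefore $\Omega(\theta^{p-1}\ell^{-7})$, which exceeds $P_0$.

*Case 2: $\sum_{\rm heavy}|\lambda_i|<\varepsilon_0/800$.* In a shared slot,
$$A=\theta\sum_y\sigma_yY_yH_y,\qquad Y_y=\Lambda_y+\sum_{x(i)=y}\lambda_i(\beta_i/\theta-1).$$
Write $Y_x=Y'+Y''$, where $Y''$ collects the heavy terms. Then $\mathbb E|Y''|\le\varepsilon_0/400$, so $|Y''|\le\varepsilon_0/4$ except with probability $1/100$.

The variable $Y'-\Lambda_x$ is a sum of independent centered terms bounded by $\varepsilon_0\le\Lambda_x$. If its variance is $s^2$, then $\mathbb EY'^2=\Lambda_x^2+s^2$ and
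$$\mathbb EY'^4\le8(\Lambda_x^4+3s^4+\Lambda_x^2s^2)\le24\,(\mathbb EY'^2)^2.$$
By the Paley–Zygmund inequality, $|Y'|\ge\varepsilon_0/2$ with probability at least $1/50$. Hence $|Y_x|\ge\varepsilon_0/4$ with probability at least $1/100$.

The remainder $A'=\sum_{y\ne x}\sigma_yY_yH_y$ is independent of $(\sigma_x,Y_x,H_x)$. For independent centered $W_i$, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum W_i|^p\le2\sum\mathbb E|W_i|^p$. Since $\mathbb E|\beta_i/\theta-1|^p\le2\theta^{1-p}$, it gives $\sum_y\mathbb E|Y_y|^p\le10\theta^{1-p}$. By (10),
$$\mathbb E|A'(a)|^p\le10\phi\,\theta^{1-p}=10\ell^{-7}.$$
For large $\ell$ this implies $\mathbb E|A'(a)|\le\gamma\varepsilon_0/32$. So $\operatorname{avg}_a|A'(a)|\le\gamma\varepsilon_0/16$ with probability at least $\frac12$.

Suppose these bounds on $Y_x$ and $A'$ hold, $\sigma_x=1$, and $H_x$ is regular. Then $A$ displays $x$ with margin $\theta\varepsilon_0/8\ge2\theta^2$ and error $\gamma$. Including the choice of level, this has probability $\Omega(\phi/\ell)$, which exceeds $P_0$. ∎

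**Lemma 10** (All objectives at once). *With probability $1-o(1)$ over the construction, the following holds for every objective (12) and every $x$ with $\Lambda_x\ge1/\ell$. At least a fraction $P_0/4$ of the slots of $A$ display $x$ with margin $\theta^2$ and error $2\gamma$.*

*Proof.* First consider the triples $(\widetilde\Lambda,\widetilde\lambda,x)$ that satisfy the hypotheses of Lemma 9 and whose coefficients are multiples of $\tau$. Each coefficient vector has at most $\tau^{-2}$ nonzero entries. The logarithm of the number of triples is thus $2^{O(\ell)}$, independently of $S$. For each triple, fewer than $SP_0/2$ slots display $x$ as in Lemma 9 with probability at most $e^{-SP_0/8}$. For large $C$, with probability $1-o(1)$ this happens for no triple.

Now let $A=M\Lambda+U\lambda+h$ be arbitrary. Round $\Lambda$ and $\lambda$ toward zero to multiples of $\tau$. Then $\widetilde\Lambda_x\ge\varepsilon_0$, $\|\lambda-\widetilde\lambda\|_2\le\omega$, and $\|\lambda-\widetilde\lambda\|_1\le\tau^{-1}$. By (11),
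$$\|A-M\widetilde\Lambda-U\widetilde\lambda\|\le2^k\tau+2\omega+\omega\le4\omega.$$
Consider the slots in which this difference exceeds $\theta^2$ on more than a fraction $\gamma$ of the entries. They form a fraction at most $16\omega^2/(\gamma\theta^4)\le P_0/4$ of all slots. Discarding them proves the lemma. ∎

### D.4 The quantum algorithm

The algorithm queries only the bump centers. Choose $b=O(\ell)$ with $2^{-b}\le\eta\theta^2$. A query then acts on $O(\ell)$ qubits and reveals the sign of $A_e$ whenever $|A_e|\ge\theta^2$.

Choose a slot uniformly. Two queries prepare the state $2^{-k/2}\sum_as(a)|a\rangle$, where $s(a)\in\{\pm1\}$ is the sign of the rounded entry, with zero counted as positive. Prepare $5k$ copies and measure each in the Hadamard basis. Output a nonzero vector orthogonal to all outcomes, or an arbitrary label if there is none.

Suppose the slot displays $x$ as in Lemma 10, with table $H$. The joint state has overlap at least $(1-4\gamma)^{5k}=1-o(1)$ with the state prepared from $H$. For that ideal state, an outcome $y$ satisfies
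$$\mathbb E(-1)^{y\cdot z}=\operatorname{avg}_aH(a)H(a+z).$$
So $y\cdot x=0$ always, while $\Pr[y\cdot z=0]\le\frac34$ for $z\notin\{0,x\}$. The output is then $x$ except with probability $2^k(3/4)^{5k}+o(1)=o(1)$.

Consequently, this $O(\ell)$-query procedure outputs each $x$ with $\Lambda_x\ge1/\ell$ with probability at least $P_0/8$.

For each $j=1,\dots,\ell$, apply amplitude amplification to the event $\mathrm{rd}_b(f(c_x))\le-j/\ell+\theta$. If the event has probability at least $P_0/8$, then $O(P_0^{-1/2})$ calls find such an $x$ with probability at least $2/3$ (Brassard et al., 2002). Among all candidates and one boundary point of $\Omega$, where $f=0$, return the one with the smallest rounded value.

By (12), $f^\star\ge\min\{-\max_x\Lambda_x,-\theta\}$. If $\max_x\Lambda_x<1/\ell$, the boundary point is a $(1/\ell)$-minimizer. Otherwise, the search with $j=\lfloor\ell\max_x\Lambda_x\rfloor$ succeeds with probability at least $2/3$. In both cases the error is at most $1/\ell+O(\theta)\le2/\ell$.

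The number of queries is $O(\ell^2P_0^{-1/2})=O(\ell^{6.5}2^{(p-1)\ell/2})$. This proves part 3.

### D.5 The classical lower bound

For $i\in I$, let $f_i\in\mathcal K$ be the objective in which $\Lambda$ is the indicator of $x(i)$ and $A=M_{x(i)}+U_i$. Its private slots contain $\beta_iH_i$, and its shared slots contain $\beta_i\sigma_{x(i)}H_{x(i)}$. All entries of $\Lambda$ and $A$ lie in $\{0,\pm1\}$.

A query to the value and all derivatives at one point reveals at most one of these entries. Any $\frac12$-minimizer of $f_i$ lies in the bump at $c_{x(i)}$, so it identifies $x(i)$. It therefore suffices to show that every ternary decision tree of depth $q_0$ finds $x(i)$ for at most half of the generators.

Condition on the levels and on all $\sigma_x,H_x$ in the shared slots. By Chernoff's bound, with probability $1-o(1)$ every shared slot has $\sigma_x=1$ for at most a fraction $2\phi$ of the labels. Assume this holds. Under the conditioning, the coefficient strings of the $f_i$ are independent.

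Fix a tree and take $i$ uniformly, with label $x$. Compare the true run with a *null run*. In the null run, the entries of $\Lambda$ and all shared slots are zero, and occupied private slots hold independent uniform signs. The null run is independent of $x$ and of the variables $\beta_i$ in the shared slots. The two runs can be coupled to agree until the null run queries one of the following:

- the entry $\Lambda_x$;
- two entries of one private slot whose arguments differ by $x$;
- a shared slot with $\beta_i\sigma_x=1$.

The probability that this happens, or that the null run outputs $x$, is at most
$$\frac{q_0^2+q_0+1}{2^k-1}+2q_0\phi\theta=O(2^{-\ell})+O(\ell^{-7})=o(1).$$

By Hoeffding's inequality, the tree succeeds on more than half of the generators with probability at most $e^{-|I|/8}$. There are $\exp(O(\ell\,3^{q_0}))$ trees, whereas $|I|\ge4^{q_0}$. So with probability $1-o(1)$ no tree does. A randomized algorithm is a mixture of trees, which proves part 4.

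Inequality (11), Lemma 10 and this last event each hold with probability $1-o(1)$. Some outcome of the construction satisfies all three, and Theorem 7 follows. ∎
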